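\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ad}{ad}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\calL}{\mathcal L}
\newcommand{\Po}{\mathring P}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fe}{\mathfrak e}
\newcommand{\fh}{\mathfrak h}
\newcommand{\ft}{\mathfrak t}
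\newcommand{\fu}{\mathfrak u}

\title{An exact criterion for hypoellipticity in testing and detection problems with distinct drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the posterior of a finite Markov chain observed in Brownian noise, where different states have different drifts. For every generator of the chain, reducible or not, we give a necessary and sufficient condition for the posterior operator to be hypoelliptic on the open simplex. We do the same for its parabolic extension, for the joint posterior--observation operator, and for the parabolic extension of the latter. Bayraktar and Wang settled the case without switching and gave sufficient conditions in the presence of switching. The rank in H\"ormander's condition can vary over the simplex, but we show that hypoellipticity is decided at one explicit vector of zeros and ones, and hence in polynomial time for rational data. For switching rates outside finitely many hyperplanes, the criterion is a linear independence condition on the states that cannot be entered. We also characterize the strong Feller property on the open simplex, and for irreducible chains we allow some of the drifts to coincide.
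\end{abstract}

\section{Introduction}\label{sec_intro}

We determine when the generator of the posterior process in a finite-state filtering problem is hypoelliptic. Let $\theta$ be a Markov chain on $\{0,1,\dots,n\}$ with generator $Q=(q_{ij})$, and let $W$ be an independent $k$-dimensional Brownian motion. One observes
\begin{equation}\label{obs}
dX_t=\lambda_{\theta_t}\,dt+dW_t,\qquad X_0=0,
\end{equation}
where the drifts $\lambda_0,\dots,\lambda_n\in\R^k$ are known and pairwise distinct. The conditional law $\Pi_t$ of $\theta_t$ is an $n$-dimensional diffusion \cite{Wonham}. If $k<n$, its generator $\calL$ is nowhere elliptic.

Sequential testing corresponds to $Q=0$ and quickest detection to $Q\ne0$. Both lead to optimal stopping problems for $\Pi$; see \cite{Shiryaev} for two states and \cite{CF} for the testing of several hypotheses. In the degenerate case, smoothness of the value function in the continuation region is obtained from hypoellipticity \cite{Peskir}. For a model in which several coordinates acquire a drift at the same time, H\"ormander's bracket condition \cite{Hormander} is verified in \cite{EMP}.

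The closest work to ours, and the most general that we know of, is that of Bayraktar and Wang \cite{BW}. They characterize H\"ormander's condition when $Q=0$ \cite[Theorem 4.4]{BW}. For $Q\neq0$ they prove that it holds if each of the states $1,\dots,n$ is entered by a transition whose drift increment is shared by no other transition \cite[Theorem 4.8]{BW}, and they compute the rank when all transitions end in state $0$ \cite[Proposition 4.10]{BW}. In these three regimes they also analyze $-\partial_t+\calL$, the generator $\hat\calL$ of $(\Pi,X)$, and $-\partial_t+\hat\calL$. Their results leave open, for instance, the chain $0\to1\to2$ with drifts $0,1,2$. With unit rates, this model satisfies H\"ormander's condition everywhere except on a conic, and $\calL$ is not hypoelliptic (Example \ref{eg_stages}). A general criterion therefore cannot be read off from the transition graph and the drifts, nor from the rank at a generic point.

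Our main result, Theorem \ref{thm_main}, is such a criterion, valid for all $Q$, $n$ and $k$. It states that $\calL$ is hypoelliptic on the open simplex if and only if the rank condition holds at a single vector $z$. This vector has one entry equal to $1$ in each communicating class that cannot be entered from outside, and its other entries vanish. The test splits into two conditions. Condition (S) requires the vectors
\[
\bigl(1,\ \lambda_i,\ q_{ii}-\tfrac12|\lambda_i|^2\bigr)
\]
to be linearly independent as $i$ ranges over the states with no incoming transition. Condition (R) requires a Lie algebra built from the transitions, applied to $z$, to give all remaining coordinates. Theorem \ref{thm_four} shows that the same condition (R) governs the other three operators, and that only (S) changes. The four hypoellipticity properties turn out to be totally ordered.

In general (R) is a finite computation rather than a closed formula, but Theorem \ref{thm_explicit} and Corollary \ref{cor_generic} evaluate it for large classes of models. For any transition graph and any distinct drifts, (R) holds for all rates outside finitely many hyperplanes. For scalar observations and any $Q$, it holds at all but finitely many noise levels. For irreducible $Q$, one transition with an unshared increment suffices, whereas \cite[Theorem 4.8]{BW} asks for $n$ of them. For irreversible changes along a rooted tree, (R) fails exactly when some path from the root spells a palindrome of even length.

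Several of our tools are known. The matrix Lie algebra that we use is the estimation algebra of Brockett and Clark \cite{BC}. Splitting a matrix into eigencomponents under a diagonal one is standard in bilinear control \cite{JK}, and it underlies the interpolation argument in \cite{BW}. The necessity of H\"ormander's condition for analytic vector fields without common zeros is due to Derridj \cite{Derridj}, and the result on trees rests on a theorem of Duchamp and Thibon \cite{DT}. The new step is the reduction from the whole simplex to $z$, which combines the positivity of the rates with highest weight vectors and a Levi-type splitting.

Section \ref{sec_formulation} introduces the operators and the conditions (S) and (R). Section \ref{sec_change} translates H\"ormander's condition into linear algebra. Section \ref{sec_hypo} proves the criterion for $\calL$ and its explicit forms. Section \ref{sec_consequence} treats the other three operators, the strong Feller property, and irreducible chains with repeated drifts. Section \ref{sec_example} contains examples.

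\section{Problem formulation}\label{sec_formulation}

Let $n,k\ge1$, and write $\bar n=\{0,\dots,n\}$ and $[k]=\{1,\dots,k\}$. Let $V=\R^{n+1}$, with basis $e_0,\dots,e_n$ and matrix units $E_{ji}=e_je_i^\top$. For $K\subset\bar n$ put $V_K=\Span\{e_i:i\in K\}$. For a linear space $\fa$ of matrices and $y\in V$ put $\fa y=\{My:M\in\fa\}$. The open simplex is
\[
\Po=\{\pi\in V:\ \pi_i>0\text{ for all }i,\ \mathbf 1^\top\pi=1\}.
\]

Under $\PP_\pi$ the chain has initial law $\pi$, and $\Pi^j_t=\PP_\pi(\theta_t=j\mid\mathcal F^X_t)$. With $\bar\lambda(\pi)=\sum_i\pi_i\lambda_i$ and the innovation Brownian motion $\tilde W$, we have
\[
d\Pi^j_t=(Q^\top\Pi_t)_j\,dt+\Pi^j_t\bigl(\lambda_j-\bar\lambda(\Pi_t)\bigr)\cdot d\tilde W_t,
\qquad dX_t=\bar\lambda(\Pi_t)\,dt+d\tilde W_t .
\]
A posterior started in $\Po$ stays there \cite[Section 3]{BW}. Let $\calL$ be the generator of $\Pi$ on $\Po$, and let $\hat\calL$ be that of $(\Pi,X)$ on $\Po\times\R^k$. We study
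\[
\calL^{0,0}=\calL,\qquad \calL^{1,0}=-\partial_t+\calL,\qquad
\calL^{0,1}=\hat\calL,\qquad \calL^{1,1}=-\partial_t+\hat\calL,
\]
where $t\in\R$. Up to the diffeomorphism $\phi_i=\pi_i/\pi_0$, these are the four operators of \cite{BW}.

An operator $\mathcal A$ is \emph{hypoelliptic} if, on each open subset of its domain, every distribution $f$ with $\mathcal Af\in C^\infty$ is smooth. An operator $D_0+\frac12\sum_rD_r^2$ satisfies \emph{H\"ormander's condition} at a point if the fields $D_0,\dots,D_k$ and their iterated brackets span the tangent space there.

\begin{assumption}\label{ass}
The drifts $\lambda_0,\dots,\lambda_n$ are pairwise distinct.
\end{assumption}

This is also assumed in \cite{BW}. It is in force throughout, except in Section \ref{sec_change} and Proposition \ref{prop_repeated}, where we only require that the drifts are not all equal.

A \emph{transition} $i\to j$ is a pair $i\ne j$ with $q_{ij}>0$. A state $j$ is \emph{reachable} from $i$ if a path of transitions, possibly empty, leads from $i$ to $j$. A set of states is \emph{closed} if no transition leaves it. A communicating class is \emph{initial} if no transition enters it from outside. The \emph{leader} of an initial class is its state with the lexicographically largest drift. We set
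\[
S=\{j:\text{no transition ends in }j\},\qquad R=\bar n\setminus S,\qquad
T=\{\text{leaders}\},\qquad z=\sum_{i\in T}e_i .
\]
The states in $S$ are exactly the initial classes of size one, so $S\subset T$. Every state is reachable from a leader.

Next, define
\[
b_i=q_{ii}-\tfrac12|\lambda_i|^2,\qquad \mu_i=(\lambda_i,b_i)\in\R^{k+1}.
\]
The \emph{label} of a transition $i\to j$ is $\mu_j-\mu_i$. A transition is \emph{isolated} if no other transition has the same label. For each label $\ell$ put
\[
B_\ell=\sum_{i\to j:\ \mu_j-\mu_i=\ell}q_{ij}E_{ji}.
\]
Our criterion consists of the following two conditions.
\begin{itemize}
\item[(S)] The vectors $(1,\lambda_i,b_i)\in\R^{k+2}$, $i\in S$, are linearly independent.
\item[(R)] $\fd z=V_R$, where $\fd$ is the Lie algebra generated by the matrices $B_\ell$.
\end{itemize}
Condition (S) holds trivially if $S=\emptyset$, and (R) holds trivially if $Q=0$.

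\section{A change to homogeneous coordinates}\label{sec_change}

The filter becomes linear once the normalization is dropped. Put
\[
\Lambda_r=\diag(\lambda_{0r},\dots,\lambda_{nr}),\quad r\in[k],\qquad
B=Q^\top-\tfrac12\sum_{r=1}^k\Lambda_r^2 .
\]
By the Zakai equation (see \cite[Chapter 3]{BainCrisan}), $\Pi_t=Z_t\pi/\mathbf 1^\top Z_t\pi$, where $Z_0=I$ and
\begin{equation}\label{zakai}
dZ_t=Q^\top Z_t\,dt+\sum_r\Lambda_rZ_t\,dX^r_t=BZ_t\,dt+\sum_r\Lambda_rZ_t\circ dX^r_t .
\end{equation}
The normalization $y\mapsto y/\mathbf 1^\top y$ sends the linear field $y\mapsto My$ to the field
\[
F_M(\pi)=M\pi-(\mathbf 1^\top M\pi)\,\pi
\]
on $\Po$, and so $[F_M,F_N]=-F_{[M,N]}$. The Stratonovich chain rule gives $d\Pi=F_B\,dt+\sum_rF_{\Lambda_r}\circ dX^r$. Substituting $dX=\bar\lambda\,dt+d\tilde W$, we obtain for $\varepsilon,\sigma\in\{0,1\}$
\begin{equation}\label{sos}
\calL^{\varepsilon,\sigma}=Y_0+\sum_r\bar\lambda_rY_r+\frac12\sum_rY_r^2,
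\qquad Y_0=F_B-\varepsilon\partial_t,\quad Y_r=F_{\Lambda_r}+\sigma\partial_{x_r}.
\end{equation}

Let $\fg$ be the Lie algebra generated by $I,B,\Lambda_1,\dots,\Lambda_k$, and let $G$ be the group generated by $\exp\fg$. Define
\[
\fa^{\varepsilon,\sigma}=\Span\{I,\ (1-\varepsilon)B,\ (1-\sigma)\Lambda_1,\dots,(1-\sigma)\Lambda_k\}+[\fg,\fg].
\]
These spaces are ideals of $\fg$, and $\fa^{0,0}=\fg$. Any ideal $\fa$ of $\fg$ is invariant under conjugation by $G$. Hence $\fa(gy)=g(\fa y)$, and
\begin{equation}\label{invariance}
\dim\fa(gy)=\dim\fa y\qquad\text{for all } g\in G,\ y\in V.
\end{equation}

\begin{lemma}\label{lem_rank}
The operator $\calL^{\varepsilon,\sigma}$ satisfies H\"ormander's condition at a point with posterior coordinate $\pi\in\Po$ if and only if $\fa^{\varepsilon,\sigma}\pi=V$.
\end{lemma}

\begin{proof}
The $C^\infty$-module spanned by a Lie algebra of vector fields is closed under brackets. We may therefore drop the term $\sum_r\bar\lambda_rY_r$ from the drift in \eqref{sos} without changing the rank. The brackets of $Y_0,\dots,Y_k$ of length at least two span $\{F_M:M\in[\fg,\fg]\}$.

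The field $Y_0$ (if $\varepsilon=1$) and the fields $Y_1,\dots,Y_k$ (if $\sigma=1$) project onto a basis of the $t$- and $x$-directions that are present. All the other fields are tangent to $\Po$. So the rank is full if and only if the vectors $F_M(\pi)$, $M\in\fa^{\varepsilon,\sigma}$, fill the tangent space of $\Po$. Now $F_M(\pi)$ is the projection of $M\pi$ onto that space along $\pi$, and $\pi=I\pi\in\fa^{\varepsilon,\sigma}\pi$. This proves the claim.
\end{proof}

The necessity part of the next lemma is a case of Derridj's theorem \cite{Derridj}. We include the short argument.

\begin{lemma}\label{lem_analytic}
The operator $\calL^{\varepsilon,\sigma}$ is hypoelliptic if and only if it satisfies H\"ormander's condition at every point.
\end{lemma}

\begin{proof}
Sufficiency is H\"ormander's theorem \cite{Hormander}. Suppose that the condition fails at some point. The fields are analytic, so Nagano's theorem \cite{Nagano} gives an analytic submanifold $\Sigma$ through that point, of dimension equal to the rank, to which all of them are tangent. Choose analytic local coordinates $(\xi,\zeta)$ with $\Sigma=\{\zeta=0\}$.

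If $Y=a\cdot\partial_\xi+c\cdot\partial_\zeta$ and $c(\xi,0)=0$, then
\[
Y\bigl(f(\xi)\delta_0(\zeta)\bigr)=\bigl(a(\xi,0)\cdot\partial_\xi f-(\operatorname{div}_\zeta c)(\xi,0)f\bigr)\delta_0(\zeta).
\]
Thus $\calL^{\varepsilon,\sigma}(f\delta_0)=(\calL'f)\delta_0$, where $\calL'$ is an analytic operator on $\Sigma$ with the same principal part as $\frac12\sum_r(Y_r|_\Sigma)^2$. Since the drifts are not all equal, one of $Y_1,\dots,Y_k$ is nonzero at our point. A hypersurface of $\Sigma$ transversal to this field is noncharacteristic for $\calL'$. The Cauchy--Kovalevskaya theorem gives a local solution of $\calL'f=0$ with $f=1$ on the hypersurface. Then $f\delta_0$ is not smooth and is annihilated by $\calL^{\varepsilon,\sigma}$.
\end{proof}

\section{Hypoellipticity of $\calL$}\label{sec_hypo}

By the last two lemmas, we must decide whether $\fg\pi=V$ for all $\pi\in\Po$. We first reduce this question to (S) and (R), and then evaluate (R).

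\subsection{The exact criterion}

Fix $u\in\R^k$ such that the numbers $u\cdot\lambda_i$ are distinct and are ordered as the drifts are ordered lexicographically. One may take $u=(1,\eta,\dots,\eta^{k-1})$ with $\eta>0$ small. The matrix $\Lambda=\sum_ru_r\Lambda_r\in\fg$ is diagonal with distinct entries. Put
\[
\Delta=\diag(b_0,\dots,b_n),\qquad \ft=\Span\{I,\Lambda_1,\dots,\Lambda_k,\Delta\},
\]
so that $B=\Delta+\sum_\ell B_\ell$.

The off-diagonal entries of $B$ are nonnegative. Hence $e^B$ has nonnegative entries, and $(e^B)_{ji}>0$ whenever $j$ is reachable from $i$. It follows that $e^Bz$ has positive entries. As $G$ contains the positive scalars,
\begin{equation}\label{meets}
Gz\cap\Po\neq\emptyset .
\end{equation}

\begin{lemma}\label{lem_labels}
We have $\fg=\ft+\fd$, $[\fg,\fg]=\fd$, and $\fd y\subset V_R$ for all $y\in V$. The $\fg$-invariant subspaces of $V$ are the spaces $V_K$ with $K$ closed.
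\end{lemma}

\begin{proof}
A space invariant under commuting diagonalizable operators contains the joint eigencomponents of its elements. The kernel of $\ad\Lambda$ consists of the diagonal matrices, so the diagonal part $\Delta$ of $B$ lies in $\fg$. The matrix $E_{ji}$ is a joint eigenvector of $(\ad\Lambda_1,\dots,\ad\Lambda_k,\ad\Delta)$ with eigenvalue $\mu_j-\mu_i$. Hence each $B_\ell$ lies in $\fg$, and in $[\fg,\fg]$ because $\ell\ne0$.

The abelian algebra $\ft$ normalizes $\fd$. So $\ft+\fd$ is a Lie algebra, it equals $\fg$, and $[\fg,\fg]\subset\fd$. Each $B_\ell$ has range in $V_R$, and so does every element of $\fd$. Finally, the $\Lambda$-invariant subspaces are the spaces $V_K$, and $V_K$ is $B$-invariant exactly when $K$ is closed.
\end{proof}

In particular, for $M\in\fg$,
\begin{equation}\label{support}
M_{ji}\ne0\quad\Longrightarrow\quad j\text{ is reachable from }i .
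\end{equation}
Number the communicating classes $C_1,\dots,C_m$ so that no transition decreases the index. By \eqref{support}, the matrices in $\fg$ are block triangular. The map $p$ that keeps only the diagonal blocks is therefore a Lie homomorphism on $\fg$.

Let $\fc$ be the space of all diagonal matrices in $\fg$. It may be larger than $\ft$. Decomposing under $\ad\fc$ gives
\[
\fg=\fc\oplus\bigoplus_{\alpha}\fg_\alpha,\qquad
\fg_\alpha=\{M\in\fg:[H,M]=\alpha(H)M\text{ for all }H\in\fc\},
\]
where $\alpha$ runs over the nonzero weights. The position $(j,i)$ belongs to the weight $H\mapsto H_{jj}-H_{ii}$. So different weight spaces occupy disjoint sets of positions, and $\alpha(\Lambda)\neq0$ for every nonzero weight. Consequently $\fg_\alpha=[\Lambda,\fg_\alpha]\subset\fd$. We call $\alpha$ \emph{internal} if $p(\fg_\alpha)\ne0$.

A label may be shared by a transition inside a class and a transition between classes. The next lemma shows that the weights of $\fc$ always separate the two kinds. It is a concrete form of a Levi decomposition adapted to a torus; compare \cite{Mostow}.

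\begin{lemma}\label{lem_split}
Let $\alpha$ be internal. Then $-\alpha$ is internal, and every matrix in $\fg_\alpha$ is block diagonal. For each nonzero $M\in\fg_\alpha$ there is $M'\in\fg_{-\alpha}$ such that $H=[M,M']\in\fc$ satisfies $\alpha(H)=2$. In particular, $M,H,M'$ span a copy of $\mathfrak{sl}_2(\R)$.
\end{lemma}

\begin{proof}
The algebra $p(\fg)$ contains $\Lambda$ and $p(B)$, so it acts irreducibly on each $V_{C_s}$. It thus has a faithful completely reducible representation, and is reductive \cite[Ch.~I, \S6.4]{Bourbaki}. Its subalgebra $\fc$ is diagonalizable and is its own centralizer. So $\fc$ is a splitting Cartan subalgebra of $p(\fg)$, and the root spaces are the nonzero spaces $p(\fg_\beta)$. In a split reductive Lie algebra, every nonzero root vector belongs to an $\mathfrak{sl}_2$-triple with a vector of the opposite root \cite[Ch.~VIII, \S2.2]{Bourbaki}.

Let $M\in\fg_\alpha$ with $p(M)\ne0$. By the above, $-\alpha$ is internal, and there is $M'\in\fg_{-\alpha}$ such that $H=[p(M),p(M')]$ satisfies $\alpha(H)=2$. The matrix $[M,M']$ has weight zero and is therefore diagonal. Hence $[M,M']=p([M,M'])=H$, and $M,H,M'$ span a copy of $\mathfrak{sl}_2(\R)$ inside $\fg$.

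The diagonal matrix $A=\Lambda-\frac12\alpha(\Lambda)H$ commutes with $M$, $H$ and $M'$. Let $K$ be closed. Applying Weyl's complete reducibility theorem in each eigenspace of $A$, we find a complement of $V_K$ that is invariant under $M,H,M'$ and $A$. This complement is invariant under $\Lambda$, so it equals $V_{\bar n\setminus K}$. Thus $M$ preserves both $V_K$ and $V_{\bar n\setminus K}$. Taking $K=C_s\cup\dots\cup C_m$ for each $s$ shows that $M$ is block diagonal.

The matrices $M\in\fg_\alpha$ with $p(M)\neq0$ span $\fg_\alpha$. So all of $\fg_\alpha$ is block diagonal, and the argument applies to each of its nonzero elements.
\end{proof}

\begin{lemma}\label{lem_orbit}
Suppose that $\fg z=V$. Then $\Po\subset Gz$ and $\fd z=V_R$.
\end{lemma}

\begin{proof}
\emph{Step 1: a triangular decomposition.} Order the states by the index of their class, and within each class by decreasing $u\cdot\lambda_i$. Each leader comes first in its class. Let $\fe$ be the sum of the spaces $\fg_\alpha$ with $\alpha$ internal and $\alpha(\Lambda)>0$. Let $\fu\subset\fd$ be the sum of all the other spaces $\fg_\alpha$. Then $\fg=\fc\oplus\fe\oplus\fu$.

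By Lemma \ref{lem_split}, a matrix in $\fe$ sends $e_i$ into the span of the earlier states of the same class. Hence
\begin{equation}\label{highest}
\fe\,e_i=0\qquad\text{for all }i\in T .
\end{equation}
If $M\in\fu$ and $M_{ji}\ne0$, then $j$ comes strictly after $i$. If $j$ belongs to an initial class, then \eqref{support} also forces $i$ to belong to that class. So the rows of $M$ indexed by $T$ vanish, and the range of $M$ lies in $U:=V_{\bar n\setminus T}$. Since $\fc z\subset V_T$ and $\fe z=0$, the hypothesis yields
\begin{equation}\label{two}
\fc z=V_T,\qquad \fu z=U .
\end{equation}

\emph{Step 2: the orbit of $z$.} Let $j_1,\dots,j_d$ be the states outside $T$, in the above order. Put $U_s=\Span\{e_{j_s},\dots,e_{j_d}\}$ and $U_{d+1}=0$. By Step 1, every matrix in $\fu$ maps $U_s$ into $U_{s+1}$.

Let $\pi\in\Po$. By \eqref{two} there is $H\in\fc$ with $H_{ii}=-\log\pi_i$ for all $i\in T$. Then $e^H\pi\in z+U_1$. We continue by the usual elimination for unipotent groups. Suppose that $z+w\in G\pi$ with $w\in U_s$. By \eqref{two} there is $M\in\fu$ with $Mz=w$, and
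\[
e^{-M}(z+w)=z+\sum_{a\ge1}(-1)^a\Bigl(\frac1{a!}-\frac1{(a+1)!}\Bigr)M^aw\ \in\ z+U_{s+1}.
\]
After $d$ steps we obtain $z\in G\pi$, that is, $\pi\in Gz$.

\emph{Step 3: the space $\fd z$.} We know that $U\subset\fd z\subset V_R$. It remains to show that $e_i\in\fd z$ for each $i\in T\setminus S$. The class of such an $i$ contains a state $j\ne i$. Choose $M\in\fu$ with $Mz=e_j$. If $i'$ is a leader and $j'$ lies in its class, then $M_{j'i'}=(Mz)_{j'}$ by \eqref{support}. So $M_{ji}=1$, and $M_{j'i'}=0$ whenever $i'\neq i$.

Let $N\in\fg_\beta$ be the weight component of $M$ that contains the position $(j,i)$. Then $\beta$ is internal and $\beta(\Lambda)<0$. The matrix $N$ is block diagonal, and each of its nonzero entries equals the corresponding entry of $M$. Therefore
\[
Ne_i\ne0,\qquad Ne_{i'}=0\quad\text{for }i'\in T\setminus\{i\}.
\]
Take $N'\in\fg_{-\beta}\subset\fe$ as in Lemma \ref{lem_split}, and let $H=[N,N']\in\fc\cap\fd$. By \eqref{highest}, $He_{i'}=0$ for $i'\in T\setminus\{i\}$. In a finite-dimensional $\mathfrak{sl}_2$-module, a vector annihilated by $N'$ and $H$ is also annihilated by $N$. As $N'e_i=0$ and $Ne_i\ne0$, we must have $He_i\ne0$. Thus $Hz$ is a nonzero multiple of $e_i$.
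\end{proof}

\begin{theorem}\label{thm_main}
Let $Q$ be any generator, and let the drifts be pairwise distinct. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\calL$ is hypoelliptic on $\Po$.
\item $\calL$ satisfies H\"ormander's condition at every point of $\Po$.
\item $\fg z=V$.
\item Conditions \textup{(S)} and \textup{(R)} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem_analytic} gives (i)$\Leftrightarrow$(ii). By Lemma \ref{lem_rank}, (ii) says that $\fg\pi=V$ for all $\pi\in\Po$. This implies (iii) by \eqref{meets} and \eqref{invariance}. Conversely, (iii) gives $\Po\subset Gz$ by Lemma \ref{lem_orbit}, and (ii) follows from \eqref{invariance}.

By Lemma \ref{lem_orbit}, (iii) also implies (R). Under (R) we have $\fg z=\ft z+V_R$. This equals $V$ if and only if $\ft z$ projects onto $V_S$. Since $z_i=1$ for $i\in S$, that projection is the column space of the matrix with rows $(1,\lambda_i,b_i)$, $i\in S$. It equals $V_S$ exactly when (S) holds. Hence (iii)$\Leftrightarrow$(iv).
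\end{proof}

\begin{remark}\label{rem_poly}
For rational data, the criterion can be decided in polynomial time. Start from the matrices $B_\ell$, bracket each retained matrix with each $B_\ell$, and retain the result whenever it enlarges the span. The process ends with a basis of $\fd$ consisting of at most $(n+1)^2$ brackets, each of length at most $(n+1)^2$. Their entries have polynomial bit length, and all the rank tests, including (S) and (R), are Gaussian eliminations.
\end{remark}

\subsection{Explicit forms of condition (R)}

Let $K(j)$ be the set of states reachable from $j$. A single matrix unit in $\fd$ produces all the directions downstream of it.

\begin{lemma}\label{lem_unit}
If $E_{ji}\in\fd$, then $V_{K(j)}\subset\fd\pi$ for every $\pi\in\Po$.
\end{lemma}

\begin{proof}
Let $M_1,\dots,M_a\in\fg$ and $g=e^{s_1M_1}\cdots e^{s_aM_a}$. As $\fd$ is an ideal, $\fd\pi$ contains
\[
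gE_{ji}g^{-1}\pi=(g^{-1}\pi)_i\,ge_j .
\]
The scalar factor is nonzero for small $s_1,\dots,s_a$, so $ge_j\in\fd\pi$ for these values. Differentiating at zero gives $M_1\cdots M_ae_j\in\fd\pi$. Hence $\fd\pi$ contains the smallest $\fg$-invariant subspace containing $e_j$, which is $V_{K(j)}$ by Lemma \ref{lem_labels}.
\end{proof}

We shall also use the following theorem of Duchamp and Thibon \cite{DT}; see \cite[Theorem 3.2]{Michos} for another proof. \emph{A nonempty word has coefficient zero in every real Lie polynomial if and only if it is a palindrome of even length or a power, with exponent at least two, of one letter.}

\begin{theorem}\label{thm_explicit}
Let the drifts be pairwise distinct.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If every state in $R$ is reachable from the endpoint of an isolated transition, then \textup{(R)} holds.
\item Let $Q$ be irreducible. Then \textup{(S)} holds, and \textup{(R)} holds if and only if $\fd$ contains some $E_{ji}$ with $i\ne j$. In particular, one isolated transition makes $\calL$ hypoelliptic.
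\item Let the transitions form a tree on $\bar n$, directed away from the root $0$. Then \textup{(S)} holds, and \textup{(R)} fails if and only if there is a path $0=j_0\to j_1\to\dots\to j_{2h}$ with $h\geq1$ such that
\begin{equation}\label{palindrome}
\mu_{j_{h-s}}+\mu_{j_{h+s}}=2\mu_{j_h}\qquad\text{for }s=1,\dots,h .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{meets}, \eqref{invariance} and the inclusion $\fd z\subset V_R$, condition (R) holds as soon as $\fd\pi=V_R$ for all $\pi\in\Po$.

(a) If $i\to j$ is isolated and has label $\ell$, then $B_\ell=q_{ij}E_{ji}$. Now apply Lemma \ref{lem_unit}.

(b) Here $S=\emptyset$ and $K(j)=\bar n$ for all $j$, so Lemma \ref{lem_unit} gives sufficiency. Conversely, assume (R). Let $i$ and $j$ be the states with the largest and the smallest entry of $\Lambda$. Then $z=e_i$, and some $M\in\fd$ has $M_{ji}=1$. The smallest eigenvalue of $\ad\Lambda$ on all matrices is simple, with eigenvector $E_{ji}$. The corresponding component of $M$ is $E_{ji}$, and it lies in $\fd$.

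(c) Here $S=T=\{0\}$ and $z=e_0$. The identity $\Lambda Me_0=[\Lambda,M]e_0+\Lambda_{00}Me_0$ shows that $\fd e_0$ is $\Lambda$-invariant, so it is a coordinate subspace. Thus (R) holds if and only if, for each $j\ne0$, some $M\in\fd$ has $M_{j0}\ne0$.

Let $\ell_1,\dots,\ell_a$ be the labels along the unique path from $0$ to $j$, and let $w_j$ be the word $\ell_a\cdots\ell_1$. The $(j,0)$ entry of a product of matrices $B_\ell$ is positive if the product spells $w_j$, and it is zero otherwise. So the required $M$ exists if and only if $w_j$ occurs in a Lie polynomial. By the theorem of Duchamp and Thibon, (R) fails exactly when some $w_j$ is an even palindrome or a power, with exponent at least two, of one letter. In the second case, the first two transitions of the path already spell an even palindrome. Finally, the labels along $j_0\to\dots\to j_{2h}$ form a palindrome if and only if $\mu_{j_{h-s}}+\mu_{j_{h+s}}$ is the same for $s=0,\dots,h$. This is \eqref{palindrome}.
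\end{proof}

\begin{corollary}\label{cor_generic}
In each of the following cases \textup{(R)} holds, so that $\calL$ is hypoelliptic if and only if \textup{(S)} holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The distinct drifts and the set of transitions are fixed, and the vector of positive rates avoids a certain finite union of affine hyperplanes.
\item $k=1$, the generator $Q$ and distinct numbers $\lambda_i^\circ$ are fixed, and $\lambda_i=s\lambda_i^\circ$ with $s>0$ outside a certain finite set.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{thm_explicit}(a), it suffices that all transitions are isolated. Two different transitions $i\to j$ and $i'\to j'$ have the same label if and only if
\begin{equation}\label{resonance}
\lambda_j-\lambda_i=\lambda_{j'}-\lambda_{i'}
\quad\text{and}\quad
q_{jj}-q_{ii}-q_{j'j'}+q_{i'i'}=(\lambda_j-\lambda_i)\cdot(\lambda_i-\lambda_{i'}).
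\end{equation}
The first equation forces $i\ne i'$. In case (a), the second equation is affine in the rates, and the coefficient of $q_{ij}$ is $2$ if $j'=i$ and $1$ otherwise. So it defines a hyperplane. In case (b), its left side is fixed and its right side is a nonzero multiple of $s^2$. So it has at most one solution $s>0$.
\end{proof}

\begin{remark}\label{rem_BW}
The three criteria for $\calL$ in \cite{BW} are special cases. If $Q=0$, then $S=\bar n$, and (S) is the condition of \cite[Theorem 4.4]{BW}. Under the hypothesis of \cite[Theorem 4.8]{BW}, each of the states $1,\dots,n$ is the endpoint of an isolated transition. Then $S\subset\{0\}$, so (S) holds, and Theorem \ref{thm_explicit}(a) gives (R). If $Q\ne0$ and all transitions end in $0$, then all of them are isolated and $S=\{1,\dots,n\}$. In this case (S) says that the augmented matrix of \cite[Proposition 4.10]{BW} has rank $n$.

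For a simple case outside these regimes, let $Q$ be irreducible with a transition between the states of lexicographically smallest and largest drift. This transition is isolated, so $\calL$ is hypoelliptic for all values of the rates. This covers every $Q$ with positive off-diagonal entries, even when the drifts are equally spaced.
\end{remark}

\section{The parabolic and joint operators, and consequences}\label{sec_consequence}

Adding the time variable uses up the field $F_B$, and adding the observation uses up the fields $F_{\Lambda_r}$. We now show that this loss is felt only on the states in $S$.

\begin{theorem}\label{thm_four}
Let $Q$ be any generator, and let the drifts be pairwise distinct. Each of the four operators is hypoelliptic, or equivalently satisfies H\"ormander's condition everywhere, if and only if \textup{(R)} holds together with the corresponding condition below.
\begin{center}
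\begin{tabular}{ll}
$\calL$: & the points $(\lambda_i,b_i)$, $i\in S$, are affinely independent;\\[2pt]
$-\partial_t+\calL$: & the points $\lambda_i$, $i\in S$, are affinely independent;\\[2pt]
$\hat\calL$: & $|S|\le1$, or $S=\{i,j\}$ with $b_i\ne b_j$;\\[2pt]
$-\partial_t+\hat\calL$: & $|S|\le1$.
\end{tabular}
\end{center}
In particular, hypoellipticity of any operator in this list implies that of all operators above it. If $|S|\le1$, the four properties coincide.
\end{theorem}

\begin{proof}
The listed condition for $\calL^{\varepsilon,\sigma}$ says that the vectors
\begin{equation}\label{rows}
\bigl(1,\ (1-\sigma)\lambda_i,\ (1-\varepsilon)b_i\bigr),\qquad i\in S,
\end{equation}
are linearly independent. This implies (S). On the other hand, $\fa^{\varepsilon,\sigma}\subset\fg$, so by Lemmas \ref{lem_rank} and \ref{lem_analytic} hypoellipticity of $\calL^{\varepsilon,\sigma}$ implies that of $\calL$. Both sides of the asserted equivalence thus imply the conditions of Theorem \ref{thm_main}, and we may assume these.

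Then $\Po\subset Gz$ by Lemma \ref{lem_orbit}. By \eqref{invariance}, $\calL^{\varepsilon,\sigma}$ is hypoelliptic if and only if $\fa^{\varepsilon,\sigma}z=V$. Since $B-\Delta\in\fd=[\fg,\fg]$, we may replace $B$ by $\Delta$ in the definition of $\fa^{\varepsilon,\sigma}$. As $\fd z=V_R$, the equality $\fa^{\varepsilon,\sigma}z=V$ holds exactly when the matrix with rows \eqref{rows} has rank $|S|$. The implications follow from the list, because two distinct drifts are affinely independent.
\end{proof}

The parabolic condition is known to imply the strong Feller property \cite[Section 5]{BW}. It is also necessary.

\begin{proposition}\label{prop_feller}
Let the drifts be pairwise distinct, and fix $t>0$. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Condition \textup{(R)} holds, and the drifts $\lambda_i$, $i\in S$, are affinely independent.
\item For every prior in $\Po$, the law of $\Pi_t$ is absolutely continuous on $\Po$.
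\item The map $\pi\mapsto\mathbb E_\pi f(\Pi_t)$ is continuous on $\Po$ for every bounded Borel function $f$.
\end{enumerate}
\end{proposition}

\begin{proof}
Under (i), $-\partial_t+\calL$ satisfies H\"ormander's condition everywhere. By \cite{IK}, $\Pi$ then has a transition density on $\Po$ that is smooth in all variables. This gives (ii). The density has total mass one, so Scheff\'e's lemma gives (iii).

Suppose that (i) fails, and put $\fh=\fa^{1,0}$. By Theorem \ref{thm_four} and Lemma \ref{lem_rank}, there is $\pi^*\in\Po$ with $\fh\pi^*\ne V$. Let $G_0$ be the connected Lie subgroup with Lie algebra $\fh$. It contains the positive scalars. The orbit $O=G_0\pi^*$ is a $\sigma$-compact cone and an immersed submanifold of $V$ of dimension at most $n$. So $O\cap\Po$ and $\Gamma=e^{tB}O\cap\Po$ are Borel null sets in $\Po$.

By \eqref{zakai}, the process $\tilde Z_s=e^{-sB}Z_s$ solves
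\[
d\tilde Z_s=\sum_r\bigl(e^{-sB}\Lambda_re^{sB}\bigr)\tilde Z_s\circ dX^r_s,\qquad \tilde Z_0=I.
\]
The coefficient matrices lie in the ideal $\fh$. This is therefore a right-invariant equation on $G_0$, and $\tilde Z_t\in G_0$ almost surely. Hence $\Pi_t\in e^{tB}G_0\pi$ almost surely under $\PP_\pi$. Different orbits are disjoint, so
\[
\PP_\pi(\Pi_t\in\Gamma)=\mathbf 1_O(\pi),\qquad\pi\in\Po .
\]
This function equals one at $\pi^*$ and vanishes on a dense set. Thus (ii) and (iii) both fail.
\end{proof}

For optimal stopping, (S) and (R) supply the hypothesis of H\"ormander's condition in the regularity theorem of \cite[Section 5]{BW}, which is based on \cite{Peskir}. In that setting, a continuous value function is smooth in the part of the continuation region inside $\Po$, provided that the running payoff and the discount rate are smooth there.

For irreducible chains, there is a one-point test that does not need Assumption \ref{ass}. Reducible chains with repeated drifts are not covered by our results.

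\begin{proposition}\label{prop_repeated}
Let $Q$ be irreducible, and assume only that the drifts are not all equal. Let $v\in\Po$ be the Perron eigenvector of $B$. If $\fg v=V$, all four operators are hypoelliptic. Otherwise none of them is.
\end{proposition}

\begin{proof}
The second assertion follows from Lemmas \ref{lem_rank} and \ref{lem_analytic}. Suppose that $\fg v=V$, and write $Bv=\gamma v$. For $M\in\fg$ we have $[B,M]v=(B-\gamma I)Mv$. So $[\fg,\fg]v$ contains the range of $B-\gamma I$. This range is a complement of $\R v$, since $\gamma$ is algebraically simple. Hence $\fa^{1,1}v=V$.

The set $\{y:\fa^{1,1}y=V\}$ is open, and it is $G$-invariant by \eqref{invariance}. For $\pi\in\Po$, the Perron--Frobenius theorem shows that $e^{s(B-\gamma I)}\pi$ converges to a positive multiple of $v$ as $s\to\infty$. So the set contains $\Po$. Since $\fa^{1,1}\subset\fa^{\varepsilon,\sigma}$, all four operators are hypoelliptic.
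\end{proof}

\section{Examples}\label{sec_example}

\begin{example}[A disorder that develops in stages]\label{eg_stages}
Let $k=1$ and $\lambda_i=i\kappa$ with $\kappa>0$. The only transitions are $i\to i+1$, at rates $\nu_i>0$ for $i<n$, and we set $\nu_n=0$. All drift increments are equal, so for $n\ge2$ none of the criteria in \cite{BW} applies. By Theorems \ref{thm_explicit}(c) and \ref{thm_four}, all four operators are hypoelliptic unless there is an integer $h$ with $1\le h\le n/2$ such that
\[
2\nu_h-\nu_{h-s}-\nu_{h+s}=s^2\kappa^2\qquad\text{for }s=1,\dots,h .
\]
If there is such an $h$, none of them is hypoelliptic.

For $n=2$, the exceptional case is $2\nu_1-\nu_0=\kappa^2$. Then $\fg$ is spanned by $I$, $\Lambda_1$ and $J=\nu_0E_{10}+\nu_1E_{21}$, and
\[
\det(\pi,\ \Lambda_1\pi,\ J\pi)=\kappa\,\pi_0\,(\nu_1\pi_1^2-2\nu_0\pi_0\pi_2).
\]
So $\calL$ satisfies H\"ormander's condition precisely off the conic $\nu_1\pi_1^2=2\nu_0\pi_0\pi_2$. The conic crosses $\Po$ and passes through the test vector $z=e_0$.
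\end{example}

\begin{example}[Switching around a resting state]\label{eg_star}
As in \cite[Example 6.3]{BW}, let the transitions be $0\to j$ and $j\to0$, at rates $q_j>0$ and $p_j>0$, for $j=1,\dots,n$. We allow $\lambda_0$ to lie inside the convex hull of the other drifts, as it does for two-sided disturbances. Call $j'$ the \emph{mirror} of $j$ if $\mu_j+\mu_{j'}=2\mu_0$. We claim that the four operators fail to be hypoelliptic if and only if every $j\geq1$ has a mirror $j'$ with $p_jq_j=p_{j'}q_{j'}$.

If some $j$ has no mirror, then $0\to j$ is isolated and Theorem \ref{thm_explicit}(b) applies. Otherwise, the matrices $B_\ell$ are $M_j=q_jE_{j0}+p_{j'}E_{0j'}$, $j=1,\dots,n$. With $c=p_jq_j$ and $c'=p_{j'}q_{j'}$,
\[
H=[M_j,M_{j'}]=cE_{jj}+(c'-c)E_{00}-c'E_{j'j'} .
\]
The eigenvalues of $\ad H$ on $E_{j0}$ and $E_{0j'}$ are $2c-c'$ and $2c'-c$. If $c\ne c'$ for some $j$, then $E_{j0}\in\fd$, and Theorem \ref{thm_explicit}(b) applies again. If $c=c'$ for all $j$, the nondegenerate quadratic form
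\[
f(y)=y_0^2-\sum_{j=1}^n\frac{p_{j'}}{q_j}\,y_jy_{j'}
\]
satisfies $\nabla f(y)\cdot M_jy=0$ for all $y$ and $j$. The matrices with this property form a Lie algebra. So $\fd z$ is orthogonal to $\nabla f(z)\ne0$, and (R) fails. This proves the claim.

For instance, take $\lambda_0=0$, $\lambda_1=1$, $\lambda_2=-1$, and all four rates equal to $\frac12$. Then $b_0=b_1=b_2=-1$. The chain is irreducible and the drifts are distinct, yet $\calL$ is not hypoelliptic and $\Pi$ is not strong Feller on $\Po$. Here $\fg e_0=V$, so the leader in Theorem \ref{thm_main}(iii) cannot be replaced by an arbitrary state of its class. Under the convention of \cite{BW} that $\lambda_0$ is a vertex of the convex hull, no mirrors exist, and we recover the conclusion reached there.
\end{example}

\begin{example}[Independent channels]\label{eg_product}
Let $\theta$ consist of two independent irreducible chains with $m_1,m_2\ge2$ states. Each is observed with distinct drifts in its own coordinate, so $k=2$. Every matrix in $\fg$ has the form $M\otimes I+I\otimes N$. At a product prior, therefore,
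\[
\dim\fg(\pi'\otimes\pi'')\le m_1+m_2-1<m_1m_2 .
\]
None of the four operators on the full simplex is hypoelliptic, however the drifts are scaled. Since $S=\emptyset$, it is (R) that fails. The restriction to $k=1$ in Corollary \ref{cor_generic}(b) is thus necessary.
\end{example}

\end{document}
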